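# A dimension threshold for the kernel-independent degeneracy of the resistance distance on Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**

On large random geometric graphs the resistance distance $r(a,b)$ is close to $1/\deg(a)+1/\deg(b)$, provided that the similarity function is not too narrow. We ask when this proviso can be dropped. Draw $n$ points from a balanced mixture of two standard Gaussians in $\mathbb R^N$ whose means are at bounded distance. We prove that the approximation holds for typical pairs, simultaneously for all positive non-increasing functions of the Euclidean distance, if and only if $Nn^{-2/N}\to\infty$. The threshold lies at $N\sim2\log n/\log\log n$. Above it we also determine, up to a constant factor, how far apart the means must be before some similarity function makes the resistance distance separate the clusters.

## 1 Introduction

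A similarity graph is usually built by choosing a decreasing function $\varphi$ and joining the data points $x,y$ by an edge of weight $\varphi(|x-y|)$. The resistance distance of this graph is then expected to have the following feature.

> **Property (F):** Distances between clusters are substantially larger than distances inside clusters.

Radl, von Luxburg and Hein (2009) showed that this expectation fails for large samples. The resistance distance approaches $1/\deg(a)+1/\deg(b)$, whichever clusters contain $a$ and $b$. Von Luxburg et al. (2014) extended the result to the standard neighborhood graphs. These limit theorems keep the dimension fixed and require large degrees. The general spectral bound of the latter paper, for example, contains the ratio of the largest weight to the smallest degree. So one may still hope to avoid the degeneracy by making $\varphi$ narrow.

The simulations of Radl et al. contain an observation that their theorems do not address. For 1000 points from a mixture of two Gaussians, they report mean relative errors of $0.186$, $0.016$ and $0.002$ in dimensions 5, 10 and 20, and attribute the decrease to better mixing. Their bandwidth is set by a nearest neighbor rule. Is the effect of the dimension tied to such a rule, or is there a dimension beyond which *every* choice of $\varphi$ gives the degenerate distance?

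We show that for this model there is such a dimension, and that it is small. If the means are at bounded distance, the degeneracy holds for typical pairs, uniformly in $\varphi$, exactly when $Nn^{-2/N}\to\infty$. Under this condition it persists until the squared distance between the means reaches the order $\min\{N,\sqrt{N\log n}\}$. The function $\varphi$ may depend on the data, and it may be so steep that a typical degree comes almost entirely from one edge. To our knowledge, no earlier result covers such graphs or gives a threshold in the dimension.

The mechanism is hubness. Radovanović et al. (2010) observed that in high dimensions the points close to the mean become nearest neighbors of disproportionately many others; see also Newman et al. (1983). We show that the neighbors of a typical point lie closer to a mean than the point itself, and that from there the current can move inward through ever better connected vertices. We bound its energy by the classical method of random paths (Lyons and Peres, 2016). The degrees themselves have been studied for $N$ of order $\log n$, as kernel density estimators, by Biroli and Mézard (2024).

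## 2 General setup, definitions and notation

**General setup.** Let $X_1,\dots,X_n$ be drawn i.i.d. from
$$P=\tfrac12\mathcal N(\mu_1,\mathrm{Id})+\tfrac12\mathcal N(\mu_2,\mathrm{Id})$$
on $\mathbb R^N$. The dimension $N$ and the separation $\Delta=|\mu_1-\mu_2|\ge0$ may depend on $n$. We put $L=\min\{N,\log n\}$. We write $\gamma$ for the standard Gaussian measure, $B(x,\varepsilon)$ for a closed ball, $e$ for a unit vector, and $q(\rho,\varepsilon)=\gamma(B(\rho e,\varepsilon))$.

Let $\Phi$ be the class of all non-increasing functions $\varphi:[0,\infty)\to(0,\infty)$. It contains the Gaussian similarity functions $\varphi_h(t)=e^{-t^2/2h^2}$. Since $\Phi$ is invariant under rescaling, unit variance is no restriction. Each $\varphi\in\Phi$ defines weights $k(x,y)=\varphi(|x-y|)$ on the sample and degrees $\deg(x)=\sum_{y\ne x}k(x,y)$. Unlike Radl et al., we omit loops from the degrees, as loops do not affect resistances.

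**Resistance distance and relative deviation.** Let $r$ be the effective resistance for the conductances $k$, and let $\mathcal E(f)=\sum_{\{x,y\}}k(x,y)(f(x)-f(y))^2$. Following Radl et al., we measure the degeneracy by
$$\mathrm{dev}_\varphi(a,b)=\frac{|r(a,b)-S(a,b)|}{r(a,b)},\qquad S(a,b)=\frac1{\deg(a)}+\frac1{\deg(b)}.$$
Its mean over all pairs of sample points is denoted by $D_n(\varphi)$. We use the following standard facts.

**Proposition 2.1 (Known tools).** *Let $0<\eta<1$.*

*(i) $r(a,b)=\max\{(f(a)-f(b))^2:\mathcal E(f)=1\}$. In particular $r\ge S/2$, so $\mathrm{dev}_\varphi\le1$.*

*(ii) If $C\subseteq\mathbb R^m\times\mathbb R^N$ is convex, then $z\mapsto\gamma\{y:(z,y)\in C\}$ is log-concave (Prékopa, 1973).*

*(iii) If $\xi_1,\dots,\xi_m\ge0$ are exchangeable, then with probability at least $1-\eta$ we have $\xi_1+\dots+\xi_j\le j\,\mathbb E\xi_1/\eta$ for all $j$.*

*(iv) Given a nested family of sets and at most $n$ independent points with law $P$, with probability at least $1-\eta$ every set $B$ of the family contains at most $nP(B)/\eta$ of the points (Daniels, 1945).*

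Parts (iii) and (iv) are cases of the maximal inequality for reverse martingales.

## 3 Convergence of the resistance distance in high dimensions

**Theorem 3.1 (Degeneracy for all similarity functions at once).** *Suppose that $Nn^{-2/N}\to\infty$ and $\Delta^2\le10^{-6}\sqrt{NL}$. Then, as $n\to\infty$,*
$$\sup_{\varphi\in\Phi}\mathrm{dev}_\varphi(X_1,X_2)\longrightarrow0\quad\text{in probability.}$$
*Consequently $\mathbb E\sup_{\varphi\in\Phi}D_n(\varphi)\to0$.*

The first assumption holds whenever $N\ge c\log n/\log\log n$ with a constant $c>2$. There is no upper bound on $N$. If $a,a'$ are typical points of one cluster and $b,b'$ of the other, the theorem gives
$$r(a,b)+r(a',b')=(1+o(1))\big(r(a,a')+r(b,b')\big)$$
for every $\varphi$, which rules out Property (F). Taking $\varphi=\mathbf 1_{[0,\varepsilon]}+t$ and $t\downarrow0$, we see that the theorem also covers all $\varepsilon$-graphs in which $X_1$ and $X_2$ each have at least one neighbor.

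*Proof.* Fix $0<\eta<1/10$. All statements below are for sufficiently large $n$, and $c,C$ denote positive constants that depend only on $\eta$.

**Step 1: Reduction to $\varepsilon$-graphs.** For a sample point $a$ let $\ell_1<\dots<\ell_{n-1}$ be its distances to the other points. Let $\mathcal E_\varepsilon(f)$ be the sum of $(f(x)-f(y))^2$ over all pairs with $|x-y|\le\varepsilon$. We will construct one probability measure $\pi$ on the sample such that each of $X_1,X_2$ has the following property with probability at least $1-6\eta-o(1)$.

> $(*)$ For every $j$ there is a set $V_j$ of at least $(1-4\eta)j$ of the $j$ nearest neighbors of $a$ whose uniform distribution $\nu_j$ satisfies $(\nu_j(f)-\pi(f))^2\le\eta^2\mathcal E_{\ell_j}(f)/j$ for all $f$.

This property does not involve $\varphi$. To see that it suffices, put $c_j=\varphi(\ell_j)-\varphi(\ell_{j+1})\ge0$, with $\varphi(\ell_n):=0$. Then
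$$\deg(a)=\sum_jjc_j,\qquad\sum_jc_j\mathcal E_{\ell_j}\le\mathcal E.$$
The probability measure $\nu_a=\sum_jjc_j\nu_j/\deg(a)$ is at most $k(a,\cdot)/((1-4\eta)\deg(a))$. Let $\mathcal E^a$ be the part of $\mathcal E$ coming from the edges at $a$. Jensen's inequality gives
$$(\nu_a(f)-\pi(f))^2\le\frac{\eta^2\mathcal E(f)}{\deg(a)},\qquad(f(a)-\nu_a(f))^2\le\frac{\mathcal E^a(f)}{(1-4\eta)\deg(a)}.\tag{1}$$

Let $a=X_1$ and $b=X_2$ satisfy $(*)$, and write $r=r(a,b)$, $S=S(a,b)$. With probability $1-o(1)$, neither point is among the $\sqrt n$ nearest neighbors of the other. Then $k(a,b)S\le2/\sqrt n$ for every $\varphi$. The maximizer $f$ in Proposition 2.1 (i) satisfies $\mathcal E^a(f)+\mathcal E^b(f)\le1+k(a,b)r$. So (1) and the Cauchy–Schwarz inequality yield
$$\sqrt{r/S}\le\Big(\frac{1+2n^{-1/2}r/S}{1-4\eta}\Big)^{1/2}+\sqrt2\,\eta,$$
and hence $r/S\le1+20\eta$.

Conversely, the function $\mathbf 1_a/\deg(a)-\mathbf 1_b/\deg(b)$ has energy $S+2k(a,b)/(\deg(a)\deg(b))\le S(1+n^{-1/2})$. Hence $r/S\ge1/(1+n^{-1/2})$. As $\eta$ is arbitrary, the first assertion follows. The second follows from it because $\mathrm{dev}_\varphi\le1$.

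**Step 2: Gaussian measures of balls.** Fix $K\ge\max\{100,20\eta^{-3/2}\}$ so large that the distance from $X_1$ to the nearer mean lies in $[\sqrt N-K,\sqrt N+K]$ with probability at least $1-\eta$. This is possible uniformly in $N$ and $\Delta$, because that distance lies between a $\chi_{N-1}$ and a $\chi_N$ variable.

For $0<\theta<1$ define
$$\varepsilon(\theta)^2=N(1-\theta)(2-\theta),\qquad R(\theta)^2=\Big(1-\frac\theta{20}\Big)\frac{\varepsilon(\theta)^2}2,\qquad Q(\theta)=\gamma(B(0,R(\theta))).$$
All three decrease in $\theta$. Put $I(\theta)=-\log(1-\theta)-\theta(1-\theta)$.

For $Y\sim\gamma$ and $\lambda=\theta/(2-2\theta)$ we have $\mathbb Ee^{-\lambda|Y-\rho e|^2}=(1-\theta)^{N/2}e^{-\theta\rho^2/2}$. For $\rho\ge\sqrt N-K$, Markov's inequality therefore gives
$$q(\rho,\varepsilon(\theta))\le\exp\big(-NI(\theta)/2+K\theta\sqrt N\big).\tag{2}$$

For a lower bound on $Q$, let $\Psi(v)=v-1-\log v$ for $0<v<1$. Under $\mathcal N(0,v\,\mathrm{Id})$ the shell $N-3\sqrt N\le|y|^2/v\le N$ has probability at least $1/4$. Comparing the two densities on this shell gives
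$$\gamma(B(0,\sqrt{vN}))\ge\tfrac14\exp\big(-N\Psi(v)/2-\tfrac32(1-v)\sqrt N\big).$$
For $v=(1-\theta)(2-\theta)/2$ we have $\theta\le1-v\le3\theta/2$. Using $\log(1-z)\ge-z-z^2$ for $0\le z\le1/2$, we find
$$I(\theta)-\Psi(v)=\frac{\theta+\theta^2}2+\log\Big(1-\frac\theta2\Big)\ge\frac{\theta^2}4,\qquad\Psi\big((1-\tfrac\theta{20})v\big)\le\Psi(v)+\frac{\theta^2}{10}.$$
Thus
$$Q(\theta)\ge\tfrac14\exp\big(-NI(\theta)/2+\tfrac3{40}N\theta^2-3\theta\sqrt N\big).\tag{3}$$

Define $\theta_0$ by $N(I(\theta_0)/2-\theta_0^2/32)=\log n$, and put $\varepsilon_0=\varepsilon(\theta_0)$. We have $I(\theta)\ge3\theta^2/2$ always, and $I(\theta)\le2\theta^2$ for $\theta\le1/2$. Hence
$$L/4\le N\theta_0^2\le2\log n.$$
The definition also gives $1-\theta_0\ge n^{-2/N}/2$, so $\varepsilon_0^2\ge Nn^{-2/N}/2\to\infty$. Considering the cases $\theta_0\ge1/2$ and $\theta_0<1/2$ separately, we obtain $\theta_0\varepsilon_0\to\infty$. Now put
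$$\delta=\varepsilon_0/\sqrt N,\qquad T=\lfloor4\theta_0N/\varepsilon_0\rfloor,\qquad\Lambda=e^{\theta_0\varepsilon_0/160},\qquad M=\lceil\theta_0\sqrt N\rceil.$$
Then $\delta\le\sqrt2$, the numbers $T,\Lambda,M$ tend to infinity, and $T=o(\log n)$.

Let $\varepsilon_*=\varepsilon(50K/\sqrt N)$, so that $\varepsilon_*^2=2N-O(\sqrt N)$. By the central limit theorem, $q(\rho,\varepsilon_*)$ is bounded away from zero whenever $\rho-\sqrt N$ is bounded. Choose a constant $\kappa>0$ with $q(\sqrt N+K,\varepsilon_*)\ge2\kappa$. Then choose a constant $K'\ge K$ with $\gamma\{|y|>\sqrt N+K'\}\le\eta^3\kappa$.

We call $(\rho,\varepsilon)$ *admissible* if
$$\sqrt N-K\le\rho\le\sqrt N+K'+2\qquad\text{and}\qquad\varepsilon_0\le\varepsilon\le\varepsilon_*.$$
For such a pair write $\varepsilon=\varepsilon(\theta)$, $q=q(\rho,\varepsilon)$, $R=R(\theta)$, $Q=Q(\theta)$ and $Q'=Qe^{-N\theta^2/100}$. Since $50K/\sqrt N\le\theta\le\theta_0$, we have
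$$10K\le\rho-\varepsilon/\sqrt2\le2\theta_0\sqrt N,\qquad R+\delta\le\varepsilon/\sqrt2.\tag{4}$$
From (2) and (3) we get
$$nq(\rho,\varepsilon_0)\to0,\qquad nQ(\theta_0)\ge e^{N\theta_0^2/25},\qquad Q'\ge q,\qquad nQ'\ge e^{N\theta_0^2/40}\ge\Lambda^T.\tag{5}$$

**Step 3: Most neighbors are closer to the mean.** We claim that for admissible $(\rho,\varepsilon)$,
$$\gamma\big(B(\rho e,\varepsilon)\setminus B(0,\rho-\delta)\big)\le200\,q/K^2.\tag{6}$$

Let $W=|Y-\rho e|$. Its density is $w^{N-1}e^{-w^2/2}$ times an increasing function. Substituting $2w$ for $w$ and using $\varepsilon^2\le2N$ gives
$$\mathbb P(W\le\varepsilon/4)\le(2e^{-3/16})^{-N}q=o(q).$$

Now condition on $W=w\in[\varepsilon/4,\varepsilon]$. Then $|Y|^2=\rho^2+w^2-2\rho w\omega$, where the cosine $\omega$ has density proportional to $e^{-V}$ on $(-1,1)$, with
$$V(t)=-\rho wt-\tfrac{N-3}2\log(1-t^2).$$
Let $t_*$ be the minimizer of $V$. Integration by parts gives $\mathbb E[(\omega-t_*)V'(\omega)]=1$. Since $V''\ge N-3$, it follows that $\mathbb E(\omega-t_*)^2\le1/(N-3)$.

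Put $\beta=1-\varepsilon/(\sqrt2\rho)$, $u=w/(2\rho)$ and $t_1=(1+\beta/4)u$. We have $u\le(1-\beta)/\sqrt2$, and (4) gives $\sqrt N\le\rho(1+\beta/10)$. Therefore
$$2\rho^2(1-t_1^2)\ge\rho^2(1+3\beta/4)\ge N(1+\beta/4).$$
This implies $V'(t_1)\le0$, that is, $t_*\ge u+u\beta/4$.

Both $\beta$ and $1-\beta$ are at least $10K/\rho$, the latter because $\varepsilon_0\to\infty$. As $\rho^2\le2N$, we get
$$u\beta\ge\frac{\sqrt2}8\beta(1-\beta)\ge\frac{5K}{8\sqrt N},\qquad\frac\delta w\le\frac4{\sqrt N}\le\frac{u\beta}8.$$
If $|Y|>\rho-\delta$, then $\omega<u+\delta/w\le t_*-u\beta/8$. By Chebyshev's inequality, this has conditional probability at most $64/((N-3)u^2\beta^2)\le170/K^2$. This proves (6).

**Step 4: A chain of sets leading to the hubs.** Let $H$ be any set of $M$ points, called *hubs*, in
$$B^+=\{x\in B(\mu_1,R(\theta_0)):\langle x-\mu_1,\mu_2-\mu_1\rangle\ge0\}.$$
Let $\mu\in\{\mu_1,\mu_2\}$, let $(\rho,\varepsilon)$ be admissible, and put $m=nq$. We construct sets $A_1=B(\mu,\rho-\delta),A_2,\dots,A_T$ with two properties. Every point of $A_T$ is within distance $\varepsilon$ of every hub, and for $t<T$ and $x\in A_t$,
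$$nP(A_{t+1}\cap B(x,\varepsilon))\ge g_t:=\tfrac18\max\{m,\ \min\{m,1\}\Lambda^t\}.\tag{7}$$
By (5), it suffices for (7) to show that
$$P(A_{t+1}\cap B(x,\varepsilon))\ge\tfrac18\,q\,(Q'/q)^{t/T}.\tag{8}$$
In particular, the lower bound $Q'/8$ always suffices.

*Shrinking.* Put $A_t=B(\mu,\rho-t\delta)$ up to the first index $J$ at which the radius is at most $\varepsilon/\sqrt2$. By (4), $J\le2\theta_0N/\varepsilon_0+1$. The function
$$F(s)=\gamma\big(B(0,s-\delta)\cap B(se,\varepsilon)\big)$$
is log-concave by Proposition 2.1 (ii), and $F(\rho)\ge q/2$ by (6).

Two vectors of length at most $\varepsilon/\sqrt2$ with non-negative inner product are within distance $\varepsilon$ of each other. Together with (4), this gives $F(\varepsilon/\sqrt2)\ge Q/2$. Interpolating between $\rho$ and $\varepsilon/\sqrt2$, we obtain
$$F(\rho-t\delta)\ge\tfrac12q(Q'/q)^{t/T}\qquad(t<J).$$
The function $x\mapsto\gamma(B(0,s)\cap B(x,\varepsilon))$ is radial and log-concave, and hence non-increasing in $|x|$. So (8) holds for $t<J$.

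*Moving.* Put $A_{J+1}=B(\mu,R)$. By the same inner product argument, this transition has mass at least $Q/4$.

If $\mu=\mu_2$ and $\Delta^2>\theta_0\varepsilon^2/80$, we next move the center of this ball along a segment to $\mu_1$, in steps of length at most $\delta$. Our assumption gives $\Delta^2\le2\cdot10^{-6}\theta_0N$. So in this case $\varepsilon^2\le3N/4$, and hence $\theta_0\ge\theta\ge1/2$. As $\Delta\le10^{-3}\sqrt N$, at most $\theta_0N/\varepsilon_0$ steps are needed. By (4), every point of one ball is within distance $\varepsilon$ of all points in a half of the next ball. This half has $P$-measure at least
$$\tfrac14Qe^{-\Delta R-\Delta^2/2}\ge\tfrac14Qe^{-N/400}\ge Q'/4.$$

In all cases we arrive at a ball $B(z,R)$ with $z\in\{\mu_1,\mu_2\}$ and $|z-\mu_1|^2\le\theta_0\varepsilon^2/80$. We repeat this ball up to the index $T-1$.

*Reaching the hubs.* Let $A_T$ consist of the points of $B(z,R)$ that are within distance $\varepsilon$ of all hubs. Every hub $x'$ satisfies
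$$|x'-z|^2\le R(\theta_0)^2+|z-\mu_1|^2\le\varepsilon^2/2-\theta_0\varepsilon^2/80.$$
So $y\in B(z,R)$ is within distance $\varepsilon$ of $x'$ unless the cosine between $y-z$ and $x'-z$ is below $-\theta_0/80$. For a uniform direction of $y-z$, this happens for some hub with probability at most $6400M/(N\theta_0^2)=o(1)$. The last transition thus has mass at least $\frac12(\frac12-o(1))Q\ge Q/8$. This completes the proof of (7).

**Step 5: Selecting the neighbors.** Choose disjoint index sets $\mathcal I_0,\mathcal I_2,\dots,\mathcal I_T\subseteq\{3,\dots,n\}$, called *layers*. Their sizes are $|\mathcal I_0|=\lfloor\eta^2(n-1)\rfloor$ and $|\mathcal I_t|=\lfloor w_tn\rfloor$, where $w_t=2^{-t}$ for $t<T$ and $w_T=1/4$. By (5), with probability $1-o(1)$ layer $0$ has at least $M$ points in $B^+$. Let $H$ be the first $M$ of them, and let $\pi$ be uniform on $H$.

Condition on $a=X_1$; the argument for $X_2$ is the same. Let $\rho$ be the distance from $a$ to the nearer mean. We may assume $|\rho-\sqrt N|\le K$, which fails with probability at most $\eta$.

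Consider the reflection that exchanges the means, and let $E$ be invariant under it. If a point of $E\cap B(a,\varepsilon)$ lies on the side opposite to $a$, then its mirror image also belongs to $E\cap B(a,\varepsilon)$. So the farther component gives this set at most the mass that the nearer one does. We apply this to $\mathbb R^N$, and to the set $E$ of points at distance more than $\rho-\delta$ from both means. With (6) we obtain, for $\varepsilon_0\le\varepsilon\le\varepsilon_*$,
$$q/2\le P(B(a,\varepsilon))\le q,\qquad P(E\cap B(a,\varepsilon))\le\eta^3P(B(a,\varepsilon)).\tag{9}$$

The numbers $U(y)=P(B(a,|y-a|))$ for the other sample points $y$ are independent and uniform on $[0,1]$. Apply Proposition 2.1 (iv) to the balls around $a$, and (iii) to the spacings of the $U(y)$. With probability at least $1-2\eta$ we get
$$\eta j\le nP(B(a,\ell_j))\le j/\eta\quad\text{for all }j.\tag{10}$$
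In particular $\ell_1>\varepsilon_0$, by (5).

Let $V_j$ consist of the $j$ nearest neighbors of $a$, except for those

1. of rank at most $\eta j$;
2. in layer $0$;
3. in $E\cap B(a,\varepsilon_*)$;
4. outside $B(a,\varepsilon_*)$ and farther than $\sqrt N+K'$ from both means.

Outside further events of total probability at most $3\eta$, each class has at most $\eta j$ members, for all $j$. For class 2, apply Proposition 2.1 (iii) to the indicators of layer $0$ in order of rank. For class 3, apply (iv) to the sets $E\cap B(a,\varepsilon)$ and use (9) and (10). Class 4 is empty unless $\ell_j>\varepsilon_*$, and then $j\ge\eta\kappa n$ by (9) and (10). By Markov's inequality, with probability at least $1-\eta$ the whole sample has at most $\eta^2\kappa n$ points that far from both means. Hence $|V_j|\ge(1-4\eta)j$.

**Step 6: Following the chains in the sample.** Consider a sample point $y\ne a$ outside classes 2–4 with $nU(y)\ge\eta$. We assign to it a chain from Step 4, taking for $\mu$ the mean nearer to $y$. If $|y-a|\le\varepsilon_*$, we use the admissible pair $(\rho,|y-a|)$. Otherwise we use $(\sqrt N+K'+2,\varepsilon_*)$. In both cases
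$$y\in A_1,\qquad\varepsilon\le|y-a|,\qquad m\ge c\,nU(y).$$

Condition on $a$, $y$ and layer $0$, and remove $y$ from its layer if it has one. The layers $2,\dots,T$ remain independent, and layer $t$ has at least $w_tn/2$ points. Call all points of $A_T$ *$T$-good*. For $t<T$, call $x\in A_t$ *$t$-good* if $B(x,\varepsilon)$ contains at least $d_t:=w_{t+1}g_t/8$ points of layer $t+1$ that are $(t+1)$-good. We call these points the *successors* of $x$.

Let $p_t$ be the supremum over $x\in A_t$ of the probability that $x$ is not $t$-good. By (7) and Chernoff's bound, $A_{t+1}\cap B(x,\varepsilon)$ contains at least $2d_t$ points of layer $t+1$, except with probability $e^{-d_t/2}$. Given these points, their goodness depends only on later layers. So more than half of them fail with probability at most $2p_{t+1}$, and
$$p_t\le e^{-d_t/2}+2p_{t+1}.$$
Since $d_t\ge c2^{-t}\sqrt{nU(y)\Lambda^t}$ and $e^{-x/2}\le Cx^{-4}$, it follows that
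$$p_1\le\frac C{(nU(y))^2}\sum_{t\ge1}\Big(\frac{32}{\Lambda^2}\Big)^t=\frac{o(1)}{(nU(y))^2}.$$
Now $n\int_{\eta/n}^1(nu)^{-2}\,du\le1/\eta$. By a union bound, with probability $1-o(1)$ every such $y$ is $1$-good for its own chain.

On this event fix $j$ and define a random path. Choose $Y_1$ uniformly in $V_j$. For $t<T$ choose $Y_{t+1}$ uniformly among the successors of $Y_t$, with respect to the chain of $Y_1$. Finally choose $Y_{T+1}$ uniformly in $H$. All steps have length at most $\ell_j$.

By (10) and the exclusion of class 1, all chains used here have $m\ge cj$. So for $t\le T$, the point $Y_t$ is chosen among at least $cw_tj$ points. The next point is chosen among at least $c(\Lambda/2)^t$ points if $t<T$, and among $M$ points if $t=T$. Consequently, for all sample points $x,x'$,
$$\mathbb P(Y_t=x,\ Y_{t+1}=x')\le\frac Cj\cdot\begin{cases}(4/\Lambda)^t,&t<T,\\1/M,&t=T.\end{cases}$$
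For every $f$ we conclude that
$$|\nu_j(f)-\pi(f)|\le\sum_{t=1}^T\big(\mathbb E(f(Y_t)-f(Y_{t+1}))^2\big)^{1/2}\le C\Big(\sum_{t\ge1}(4/\Lambda)^{t/2}+M^{-1/2}\Big)\sqrt{\frac{\mathcal E_{\ell_j}(f)}j}.$$
The prefactor tends to zero and does not depend on $j$. This proves $(*)$. ∎

## 4 Sharpness of the assumptions

Neither assumption of Theorem 3.1 can be dropped, even if only Gaussian similarity functions are allowed. Both proofs use the following estimate. Let $N\le\frac14\log n$ and $\bar\varepsilon=20\sqrt Nn^{-1/N}$, so that $\bar\varepsilon\le0.4\sqrt N$. A ball of radius $\bar\varepsilon$ contains a cube of side $2\bar\varepsilon/\sqrt N$. For $|z|^2\le2N$, Jensen's inequality therefore gives
$$n\gamma(B(z,\bar\varepsilon))\ge n(2\pi)^{-N/2}e^{-N-\bar\varepsilon^2/2}(2\bar\varepsilon/\sqrt N)^N\ge5^N.\tag{11}$$
We choose coordinates so that both means lie on the first axis.

**Theorem 4.1 (Below the dimension threshold).** *Suppose that $Nn^{-2/N}$ is bounded, and let $\Delta$ be arbitrary. Then there are bandwidths $h(n)$ with $\liminf_n\mathbb ED_n(\varphi_{h(n)})>0$.*

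The assumption holds if $N\le2\log n/\log\log n$. The proof also applies along subsequences. So for bounded $\Delta$, the condition $Nn^{-2/N}\to\infty$ is necessary and sufficient for the conclusion of Theorem 3.1.

*Proof.* Here $N=o(\log n)$ and $\bar\varepsilon$ is bounded. Constants may depend on this bound. We first show that, with probability bounded away from zero, $a=X_1$ and its nearest neighbor $a'=a+u$ are nearest neighbors of each other.

Write $a=\mu+Z$, where $\mu$ is the mean of the component of $a$. With probability at least $1/8$ we have $|Z|^2\le2N$, $|Z_1|\le2$ and $nP(B(a,\ell_1))\le1$. Then $\ell_1\le\bar\varepsilon$ by (11).

Let $z$ be $Z$ with its first coordinate set to zero, and let $p$ be the density of $P$. For $|v|\le2\bar\varepsilon$, the ratio $p(a+v)/p(a)$ is within constant factors of $e^{-\langle z,v\rangle}$. Hence
$$nP(B(a',\ell_1))\le Ce^{-\langle z,u\rangle}.$$
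Given $a$ and $\ell_1$, the vector $u$ has density at most $Ce^{-\langle z,u\rangle}$ with respect to the uniform distribution on its sphere. The conditional mean of $e^{-\langle z,u\rangle}$ is thus at most $Ce^{2|z|^2\ell_1^2/N}$, which is bounded.

So with probability at least $1/16$, both $B(a,\ell_1)$ and $B(a',\ell_1)$ have mass at most $C/n$. Given $a$ and $a'$, the other points are independent with law $P$ conditioned on avoiding $B(a,\ell_1)$. They all avoid $B(a',\ell_1)$ with probability at least $(1-2C/n)^n$. This proves the claim. By Jensen's inequality, the expected fraction of pairs $a,b$ that belong to two different mutual nearest neighbor pairs is also bounded away from zero.

For such $a,b$, suppose that $a$ has the larger nearest neighbor distance $\ell$. All edges leaving $\{a,a'\}$ have length at least some $\ell'>\ell$. For $\varphi_h$ we get
$$S(a,b)\le2e^{\ell^2/2h^2},\qquad r(a,b)\ge\frac1{2n}e^{\ell'^2/2h^2}.$$
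Hence $\mathrm{dev}_{\varphi_h}(a,b)\to1$ as $h\to0$. Fatou's lemma provides $h(n)$. ∎

For the uniform distribution on a sphere of any dimension, $B(a,\ell_1)$ and $B(a',\ell_1)$ have equal mass, and the same argument applies. High dimension alone therefore does not cause the uniform degeneracy. The varying distances to the mean are essential.

**Theorem 4.2 (Above the separation threshold).** *There is an absolute constant $C_1$ with the following property. If $Nn^{-2/N}\to\infty$ and $\Delta^2\ge C_1\sqrt{NL}$, then there are bandwidths $h(n)$ and numbers $\tau_n>0$ such that, for $\varphi_{h(n)}$ and with probability tending to one, $r(X_1,X_2)\le\tau_n$ if the two points come from the same component, and $r(X_1,X_2)\ge n\tau_n$ otherwise.*

So Property (F) returns for typical pairs, and the bound on $\Delta^2$ in Theorem 3.1 has the right order.

*Proof.* It suffices to find deterministic $\varepsilon<\varepsilon'$ such that, with probability tending to one, the two points are connected in the $\varepsilon$-graph in the first case and disconnected in the $\varepsilon'$-graph in the second. Indeed, the resistance is then at most $\tau_n=ne^{\varepsilon^2/2h^2}$ or at least $n^{-2}e^{\varepsilon'^2/2h^2}$, respectively, and we take $h$ small enough.

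Let $N>\frac14\log n$. We use the standard Gaussian and $\chi^2$ tail bounds and a union bound over all pairs. With probability tending to one, all squared distances inside a component are at most $2N+C\sqrt{N\log n}$, and all squared distances between components are at least
$$2N-C\sqrt{N\log n}+\Delta^2-C\Delta\sqrt{\log n},$$
with an absolute constant $C$. As $\log n\le2\sqrt{N\log n}\le4\sqrt{NL}$, the second bound exceeds the first for large $C_1$.

Let $N\le\frac14\log n$, so that $\Delta^2\ge C_1N$. Take $\varepsilon=\bar\varepsilon$ and $\varepsilon'=2\bar\varepsilon$. By (11) and $N\to\infty$, with probability tending to one each of the two points has an $\varepsilon$-neighbor in its own component. If the components agree, condition on the component labels and apply Theorem 3.1, with separation zero, to that subsample. It shows that the two points are connected in the $\varepsilon$-graph.

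If the components differ, the two points lie, with probability tending to one, on opposite sides of the central slab of width $\Delta/2$ between the means. In this slab $p\le(2\pi)^{-N/2}e^{-\Delta^2/32}$. A ball of radius $\varepsilon'$ has volume at most $(2\pi e\varepsilon'^2/N)^{N/2}$. Hence its intersection with the slab contains on average at most
$$(40\sqrt e)^Ne^{-\Delta^2/32}\le e^{-N}$$
sample points, for large $C_1$. A crossing path makes at least $\Delta/(8\bar\varepsilon)\ge n^{1/N}$ consecutive steps between distinct points of the slab. The expected number of such sequences is at most $n\exp(-Nn^{1/N})\le n^{1-e}\to0$. ∎

**Comparison with the published simulations.** For $n=1000$ and $N=5,10,20$, the quantity $Nn^{-2/N}$ is about $0.3$, $2.5$ and $10$. The dimensions used by Radl et al. thus lie on both sides of $Nn^{-2/N}=1$. Our theorems are asymptotic and concern the worst similarity function, so they do not predict the individual entries of their table.

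## 5 Conclusion and future work

For a balanced mixture of two standard Gaussians with bounded separation, the resistance distance between typical points degenerates for all decreasing similarity functions at once precisely when $Nn^{-2/N}\to\infty$. In this regime, tuning the bandwidth or the shape of the kernel cannot restore Property (F) unless the squared separation reaches the order $\min\{N,\sqrt{N\log n}\}$.

We have not determined the sharp constant for the separation or the rate of convergence. It would also be interesting to treat other product distributions, and graphs with locally adapted bandwidths. The latter are not covered by our class $\Phi$ and may counteract the drift toward the mean on which the proof rests.
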